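# A criterion for learning the best prediction in analytic classes of sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A gambler bets on the letters of a sequence over a finite alphabet and knows only a class containing the true source. The sources need not be stationary, and they may be individual sequences. Assuming that the class is analytic (every Borel class is), we determine when one method of prediction serves the whole class. Take any Borel requirement on the gambler's capital which survives when the capital is increased or multiplied by a positive constant. Then some method meets the requirement almost surely for every source if and only if, for every prior, the Bayes method meets it almost surely for almost every source. The method is not claimed to be computable.

We also prove a minimax theorem for analytic classes and for Borel risks which are monotone in the capital and ignore some slowly growing factor. In particular, the upper and lower values of the asymptotic prediction game with logarithmic loss coincide for every analytic class. For some non-analytic classes they differ. This answers a question of D. Ryabko. Frostman's description of the Hausdorff dimension by measures is a special case, and we extend it to analytic classes of sources and to prediction with any finite loss matrix.

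## 1 Introduction

One of the basic questions of prediction theory is how much must be known about a source in order to predict it as well as if it were known completely. We study this question in Kelly's game [11]. Let $A$ be a finite alphabet, let $x=x_1x_2\ldots\in A^\infty$, and write $x_1^n=x_1\ldots x_n$. A gambler starts with capital 1 and distributes his capital over $A$ before each letter. The stake on the letter which appears is multiplied by $|A|$, and the other stakes are lost.

A *method* of prediction is thus a probability measure $P$ on $A^\infty$. Its capital after a word $u$ is
$$W_P(u)=|A|^{|u|}P(u),$$
where $P(u)$ is the measure of the set of sequences beginning with $u$. A *source* $\mu$ is also a probability measure on $A^\infty$. By Ville's inequality,
$$\mu\{x:\ \sup_n P(x_1^n)/\mu(x_1^n)\ge t\}\le 1/t. \tag{1}$$
So a gambler who knows $\mu$ can do little better than to use it as his method. We call $P$ *optimal* for $\mu$ if
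$$\lim_{n\to\infty}\frac1n\log\frac{W_\mu(x_1^n)}{W_P(x_1^n)}=0\qquad \mu\text{-almost surely (a.s.)}. \tag{2}$$
Logarithms are binary unless written $\ln$.

B. Ryabko [15] compares two approaches to this game. In the first the source is stationary and ergodic, and a single method $\rho$ is optimal for all such sources. But there are large sets of well predictable sequences which have measure zero for every stationary source. In the second, nonprobabilistic, approach one therefore considers sets of sequences and measures them by the Hausdorff dimension. A set of sequences is a class of point masses. Hence both approaches are instances of one problem: what can a single method guarantee on a given class of sources?

If the guarantee must be uniform over the class, the answer for the expected loss is the redundancy–capacity theorem; see [14, 13]. It does not cover convergence whose speed depends on the source, a distinction made by Davisson [4]. For instance, the capacity of the stationary ergodic class grows linearly with $n$, although $\rho$ exists.

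For analytic sets of sequences the nonuniform growth rates are described by Frostman's lemma and its counterpart for the packing dimension [3, 9]. For general classes D. Ryabko [16, 17] proved that the best asymptotic expected loss is attained by a mixture of countably many sources of the class. This gives the form of a solution but not its quality. He asked in [17] whether this loss equals the lower value of the game, in which the source is drawn from a prior known to the gambler.

Section 2 gives a necessary and sufficient condition for an analytic class to have an optimal method: every Bayesian must expect his own method to be optimal. A Bayesian may ignore a set of sources of prior probability zero, and this set changes with the prior. The theorem removes all these exceptions at once. It applies not only to (2), but to every Borel almost sure requirement which is monotone in the capital and independent of the initial capital.

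Section 3 contains the minimax theorem and its consequences for expected redundancy, other loss functions and Kolmogorov complexity. It ends with examples which show the limits of the results. All proofs are in the Appendix.

## 2 Classes of sources which have an optimal method

We begin with some definitions. Spaces of measures carry the weak topology. A nonempty subset of a Polish space is *analytic* if it is a continuous image of $\mathcal N=\mathbb N^{\mathbb N}$; see [10].

A *model* is a family of sources $\mu_\theta$, $\theta\in\Theta$, where $\Theta$ is nonempty and analytic and the map $\theta\mapsto\mu_\theta$ is Borel. An analytic class of sources is a model with $\mu_\theta=\theta$. A *prior* is a Borel probability measure $w$ on $\Theta$, and its *Bayes method* is
$$P_w=\int\mu_\theta\,dw(\theta).$$

A *goal* is a Borel subset $G$ of $\Theta\times A^\infty\times[0,\infty)^{\mathbb N}$ such that
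$$(\theta,x,V)\in G,\quad c>0,\quad V'_n\ge cV_n\ \text{ for all }n\qquad\Longrightarrow\qquad(\theta,x,V')\in G. \tag{3}$$
A method $P$ *reaches the goal for* $\theta$ if $(\theta,x,(W_P(x_1^n))_n)\in G$ for $\mu_\theta$-almost all $x$. Here are some examples.

- Require that, for each $\varepsilon>0$, $V_n\ge2^{-\varepsilon n}W_{\mu_\theta}(x_1^n)$ for all large $n$. In view of (1), this is optimality.
- Fix any function $b$ and require that $V_n\ge c\,2^{-b(n)}W_{\mu_\theta}(x_1^n)$ for some $c>0$ and all $n$. This bounds the redundancy by $b(n)+O(1)$.
- Let $\theta=(E,y)$, where $E$ belongs to an analytic class of methods and $y\in A^\infty$, and let $\mu_\theta$ be the point mass at $y$. With $W_E$ in place of $W_{\mu_\theta}$, the two goals above ask the gambler to compete with every method of the class on every individual sequence.

**Theorem 1** *For every model and every goal the following are equivalent:*

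*i) some method reaches the goal for all $\theta\in\Theta$;*

*ii) for every prior $w$, the method $P_w$ reaches the goal for $w$-almost all $\theta$;*

*iii) for every compact $K\subset\Theta$, some method reaches the goal for all $\theta\in K$.*

Consider first the stationary ergodic sources. Every $P_w$ is then stationary. Condition ii) for the goal (2) follows from the Shannon–McMillan–Breiman theorem for stationary, not necessarily ergodic, measures. So that theorem alone forces a method like $\rho$ to exist.

The nonprobabilistic approach fits into the same scheme. As in [15], a cylinder of length $n$ is given the diameter $2^{-n}$. We say that a Borel set *carries* a source if it has probability 1.

**Theorem 2** *Let $\mathcal C$ be an analytic class of sources. Suppose that for every prior $w$ on $\mathcal C$ the source $P_w$ is carried by a set of Hausdorff dimension at most $\alpha$. Then one set of Hausdorff dimension at most $\alpha$ carries all the sources of $\mathcal C$. The same holds for the packing dimension.*

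For point masses this is Frostman's theorem that the dimension of an analytic set is the supremum of the dimensions of the measures on it.

## 3 The minimax approach

We now consider expected losses and more general games. A *market* consists of a finite set $\Delta$ of assets and of returns $c(d,a)\ge0$, $d\in\Delta$, $a\in A$. We assume that for every letter some return is positive. A method chooses a distribution $P(\cdot\mid u)$ on $\Delta$ after each word $u$. Its capital starts at 1 and satisfies
$$W_P(ua)=W_P(u)\sum_{d\in\Delta}P(d\mid u)\,c(d,a).$$
The methods form a compact metrizable space $\mathcal P$ in the product topology. Kelly's game is the market with $\Delta=A$, $c(a,a)=|A|$, and all other returns zero.

Let $g\ge1$ be a nondecreasing unbounded function of $n\ge0$. We say that $Q$ *keeps up with* $P$ under $\mu$ if there is a $\mu$-integrable function $C\ge0$ such that, $\mu$-a.s.,
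$$W_Q(x_1^n)\ge2^{-g(n)-C(x)}\,W_P(x_1^n)\quad\text{for all }n.$$
A *stable risk* is a Borel function $r:\Theta\times\mathcal P\to[0,\infty]$ with the following property: for some such $g$, we have $r(\theta,Q)\le r(\theta,P)$ whenever $Q$ keeps up with $P$ under $\mu_\theta$. The function $g$ may grow as slowly as we please.

**Theorem 3** *For every market, model and stable risk:*

*i) the minimum below is attained, and*
$$\min_P\ \sup_\theta\ r(\theta,P)=\sup_w\ \inf_P\int r(\theta,P)\,dw(\theta);$$

*ii) for every $v$ smaller than this value there is a prior $w$ with compact support such that every method $P$ has $r(\theta,P)>v$ for $w$-almost all $\theta$;*

*iii) in Kelly's game the infimum in i) is attained by $P_w$.*

We give three consequences. The first concerns the expected redundancy
$$D_n(\mu\|P)=\int\log\frac{\mu(x_1^n)}{P(x_1^n)}\,d\mu(x).$$

For the second, let $\Delta$ be a finite set of decisions and let $\ell(d,a)\in[0,1]$ be a loss matrix. Put
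$$\ell_n(P,x)=\frac1n\sum_{t=1}^n\sum_{d}P(d\mid x_1^{t-1})\,\ell(d,x_t),\qquad 
\ell_n^*(\mu,x)=\frac1n\sum_{t=1}^n\min_d\sum_a\mu(a\mid x_1^{t-1})\,\ell(d,a).$$
These are the mean loss of a randomized rule $P$ and the mean conditional Bayes loss of a source $\mu$.

For the third, let $KC^Y$ denote prefix Kolmogorov complexity relative to an oracle $Y$. Call a Borel set $F\subset[0,\infty]^{\mathbb N}$ a *lower bound on complexity* if it has the following property: whenever $(a_n)\in F$ and $a'_n\ge a_n-c\log(n+1)$ for some $c$ and all $n\ge1$, also $(a'_n)\in F$.

**Theorem 4** *Let $\mathcal C$ be a nonempty analytic class of sources and $S\subset A^\infty$ a nonempty analytic set.*

*i) For every positive nondecreasing unbounded function $b$,*
$$\min_P\ \sup_{\mu\in\mathcal C}\ \limsup_{n\to\infty}\frac{D_n(\mu\|P)}{b(n)}=\sup_w\int\limsup_{n\to\infty}\frac{D_n(\mu\|P_w)}{b(n)}\,dw(\mu). \tag{4}$$

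*ii) For every loss matrix,*
$$\inf_P\ \sup_{x\in S}\ \limsup_{n\to\infty}\ell_n(P,x)=\sup_\mu\ \operatorname*{ess\,inf}_{x\sim\mu}\ \limsup_{n\to\infty}\ell_n^*(\mu,x),$$
*where $\mu$ ranges over the sources with compact support in $S$. Both i) and ii) also hold with $\liminf$ in place of $\limsup$.*

*iii) Let $F$ be a lower bound on complexity. For every oracle $Y$ there is an $x\in S$ with $(KC^Y(x_1^n))_n\in F$ if and only if some source $\mu$ with compact support in $S$ satisfies $(-\log\mu(x_1^n))_n\in F$ $\mu$-a.s.*

With $b(n)=n$, part i) answers the question of [17] for analytic classes. Part ii) gives, in particular, the exact frequency of errors with which the sequences of $S$ can be guessed. The dimension only confines this frequency to an interval; see Fortnow and Lutz [7].

Part iii) may be compared with the point-to-set principle of J. Lutz and N. Lutz [12]. That principle holds for all sets and concerns the lower and upper limits of $KC^Y(x_1^n)/n$. For analytic sets, part iii) says that every lower bound on the whole sequence of complexities is witnessed by a single measure.

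Can the assumptions be weakened? The next theorem excludes three natural attempts.

**Theorem 5** *i) There are a market and a Borel class of sources with the following properties. For every prior, some method makes the capital tend to infinity a.s. for almost every source. For every method, there is a source of the class under which the capital a.s. never exceeds 3.*

*ii) There is a set $S\subset\{0,1\}^\infty$ such that, for the class of point masses on $S$ and $b(n)=n$, the left side of (4) is 1 and the right side is 0.*

*iii) There is a compact set $S\subset\{0,1\}^\infty$ such that under every prior on $S$ the Shannon entropy of $x_1^n$ is $o(n)$, but no method is optimal for all the point masses on $S$.*

By i), Theorem 1 does not extend from Kelly's game to all markets, and $g$ cannot be taken bounded in Theorem 3. By ii), the question of [17] has a negative answer for arbitrary classes. By iii), an optimal method need not exist even if the mutual information between the source and $x_1^n$ is $o(n)$ for every prior.

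## 4 Appendix

**Notation and five lemmas.**

The uniform measure on $A^\infty$ is denoted by $\lambda$. For finite measures, "$Q\le T$ along $x$" means that $Q(x_1^n)\le T(x_1^n)$ for all $n\ge0$. A method is *positive* if its capital never vanishes. The method $P_0$ which always divides the capital equally is positive. A countable convex combination of capitals is again the capital of a method, since the gambler can divide his money at the start. We write lsc for lower semicontinuous.

The first two lemmas are classical. Lemma 1 is the main step of Choquet's capacitability theorem [10]. Lemma 2 is a minimax argument of the kind used for Frostman's lemma by Howroyd [9].

**Lemma 1** *Let $\gamma$ be a monotone function from the subsets of $\mathcal N$ to $[-\infty,\infty]$ such that $\gamma(\bigcup B_m)=\sup\gamma(B_m)$ for all increasing sequences of sets. If $\gamma(\mathcal N)>c$, there is a nonempty compact set all of whose open neighbourhoods $N$ satisfy $\gamma(N)>c$.*

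*Proof.* Choose $m_1,m_2,\ldots$ successively so that the sets $B_j=\{z:z_i\le m_i\text{ for }i\le j\}$ satisfy $\gamma(B_j)>c$. Their intersection $K$ is compact. By the diagonal argument, every sequence whose $j$-th term lies in $B_j$ has a limit point in $K$. So every open neighbourhood of $K$ contains some $B_j$. ∎

**Lemma 2** *Let $\mathcal F$ be a nonempty convex set of lsc functions from a nonempty compact metric space $K$ to $[0,\infty]$, and let $c$ be real. Either some $f\in\mathcal F$ exceeds $c$ everywhere, or there is a probability measure $w$ on $K$ with $\int f\,dw\le c$ for all $f\in\mathcal F$.*

*Proof.* The continuous functions which lie below a member of $\mathcal F$ form a convex subset of $C(K)$. If the first alternative fails, this subset is disjoint from the open convex set $\{h:h>c\}$. A separating functional is positive. After normalization it is a probability measure $w$ with $\int h\,dw\le c$ on the first subset. Finally, each $f\in\mathcal F$ is an increasing limit of continuous functions. ∎

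An ordinary mixture is comparable with most of its components at each given moment. The next lemma gives a comparison at all moments together. Its potential is of the kind used by Dawid et al. [5] to insure a gambler against the loss of his maximal capital.

**Lemma 3** *In any market, let $P_1,\ldots,P_k$ be methods and let $\pi_i>0$, $\sum\pi_i=1$. There is a method $Q$ such that for every $x$*
$$\sum_i\pi_i\sup_n\left(\frac{W_{P_i}(x_1^n)}{W_Q(x_1^n)}\right)^{1/2}\le2,$$
*where $0/0=0$.*

*Proof.* Let $y_i$ be the current value of $W_{P_i}/W_Q$, and let $M_i\ge1$ be its largest value so far. The method $Q$ averages the distributions chosen by the $P_i$, with weights proportional to $\pi_iy_i/\sqrt{M_i}$. Its return is then the same average of their returns.

If this return is zero, all the capitals vanish and the ratios are zero from then on. Otherwise $\sum\pi_iy_i/\sqrt{M_i}$ does not change when the $y_i$ are updated. Raising $M_i$ to $y_i$ then replaces $\sqrt{M_i}+y_i/\sqrt{M_i}$ by $2\sqrt{y_i}$, which is not larger. Hence
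$$\sum_i\pi_i\big(\sqrt{M_i}+y_i/\sqrt{M_i}\big)$$
never increases. Its initial value is 2. ∎

The last two lemmas combine infinitely many methods at a price which does not depend on the index of the method.

**Lemma 4** *In any market, let $P_1,P_2,\ldots$ be methods, let $\varepsilon>0$, and let $g\ge1$ be nondecreasing and unbounded. There is a method $Q$ such that, for infinitely many $m$,*
$$W_Q(u)\ge2^{-\varepsilon g(|u|)}W_{P_m}(u)\quad\text{for all words }u.$$

*Proof.* We may assume that the $P_m$ converge to a method $P_\infty$. Put $\beta=1-2^{-\varepsilon}$. Choose $n_i$ with $2^{-\varepsilon g(n_i)}\le\beta2^{-i-1}$. Then choose $m_1<m_2<\ldots$ so that
$$W_{P_{m_i}}\le W_{P_\infty}+\tfrac\beta2W_{P_0}$$
on the words shorter than $n_i$. Define $Q$ by
$$W_Q=(1-\beta)W_{P_\infty}+\tfrac\beta2W_{P_0}+\sum_{i\ge1}\beta2^{-i-1}W_{P_{m_i}}.$$
If $|u|\ge n_i$, the inequality for $m=m_i$ follows from the last sum. If $|u|<n_i$, it follows from the first two terms, because $2^{-\varepsilon g}\le1-\beta$. ∎

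**Lemma 5** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $Q_1,Q_2,\ldots$ be measures on $A^\infty$ of mass at most $\eta$. Then there are a measure $T$ of mass at most $C_\varepsilon\eta$ and disjoint nonempty finite sets of indices $J_1,J_2,\ldots$ such that, for every $x$ and every $j$, we have $Q_m\le T$ along $x$ for all but at most $\varepsilon|J_j|$ indices $m\in J_j$.*

*Proof.* By scaling we may take $\eta=1$. Choose probability measures $P_m\ge(Q_m+\lambda)/2$. Passing to a subsequence, assume that they converge to a method $R$, which is positive. Put $k=\lceil1/\varepsilon\rceil$ and $L=2^{2k+2}$.

Say that $P_m$ *escapes* at a word $u$ if $P_m(u)>LR(u)$ and no shorter prefix of $u$ has this property. The cylinders of these words are disjoint, so their $P_m$-measures have a finite sum. We can therefore choose, by induction, a further subsequence and numbers $0=n_0<n_1<\ldots$ such that:

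- $P_m\le2R$ on the words of length at most $n_{m-1}$;
- the escape words of $P_m$ longer than $n_m$ have total $P_m$-measure at most $2^{-m}$.

Let $H_m$ be the restriction of $P_m$ to the cylinders of these long escape words. Call $(n_{m-1},n_m]$ the *window* of $m$. Unless $P_m$ escapes on $x$ within its window, we have
$$P_m\le LR+H_m\quad\text{along }x. \tag{5}$$

Divide the indices into consecutive blocks $J_j$ of sizes $M_j=kN_j$, where $2^{M_j}\ge2^{j+1}M_j$. For each block we define a method $T_j$ in Kelly's game. Outside the windows of $J_j$ it copies the bets of $R$. At the beginning of the window of $m\in J_j$ it divides its capital into two halves. One half copies $R$. The other copies $P_m$, and switches to $R$ if $P_m$ escapes. The halves are pooled at the end of the window.

Over any window the ratio $T_j/R$ is multiplied by at least $1/2$. Over a window with an escape it is multiplied by at least $L/4=2^{2k}$. Suppose that at the end of some window the number of windows of $J_j$ with an escape reaches $N_j$. At that moment
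$$T_j/R\ge2^{2kN_j-M_j}=2^{M_j}.$$
If indices of $J_j$ remain, $T_j$ now abandons the rule above. It divides its capital equally among the remaining $P_m$, $m\in J_j$, and copies them forever. Each of these satisfies $P_m\le2R$ up to this moment, and so $P_m\le2^{-j}T_j$ from this moment on.

Together with (5), this shows that on every $x$ all but at most $N_j\le\varepsilon M_j$ indices $m\in J_j$ satisfy
$$P_m\le LR+\sum_iH_i+\sum_i2^{-i}T_i\quad\text{along }x.$$
Let $T$ be twice the right side. Its mass is at most $2L+4$. ∎

We prove Theorem 3 first, because it shows the scheme of the argument in a simpler form.

**Proof of Theorem 3.**

Let $v^*=\inf_P\sup_\theta r(\theta,P)$. A convex combination, with positive weights, of a minimizing sequence of methods keeps up with each of them. So the infimum is attained.

Fix $v<v^*$. The triples $(\theta,\mu_\theta,P)$ such that $P$ is positive and $r(\theta,P)>v$ form an analytic set. Every positive method occurs in some triple. Write this set as the image of a continuous map $z\mapsto(\theta^z,\mu^z,P^z)$ on $\mathcal N$.

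For $B\subset\mathcal N$ let $\tau(B)$ be the infimum of those $s>0$ for which the following holds: for every method $P$ there is a $z\in B$ with
$$W_{P^z}(u)\ge2^{-sg(|u|)}W_P(u)\quad\text{for all }u. \tag{6}$$
Here $\inf\emptyset=\infty$. Mixing $P$ with a small amount of $P_0$ shows that $\tau(\mathcal N)=0$.

We claim that $\tau(B)=\inf\tau(B_m)$ when $B_m$ increases to $B$. Otherwise there are $s$ and $\varepsilon>0$ such that $\tau(B)<s$ and $\tau(B_m)>s+\varepsilon$ for all $m$. Choose $P_m$ for which (6), with $s+\varepsilon$ in place of $s$, holds for no $z\in B_m$. Take $Q$ from Lemma 4, and take $z\in B$ satisfying (6) for $Q$ and $s$. Then $z$ satisfies (6) for $P_m$ and $s+\varepsilon$ for infinitely many $m$. This is a contradiction, since $z\in B_m$ for all large $m$.

Lemma 1, applied to $-\tau$, gives a compact set $K$ all of whose open neighbourhoods have $\tau<1$. For a given $P$, the set of $z$ satisfying (6) with $s=1$ is closed and meets all these neighbourhoods. Hence it meets $K$.

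For each method $P$ define an lsc function on $K$ by
$$f_P(z)=\int\sup_n\left(\frac{2^{-g(n)}W_P(x_1^n)}{W_{P^z}(x_1^n)}\right)^{1/2}d\mu^z(x).$$
Given a finite convex combination $\sum\pi_if_{P_i}$, take $Q$ from Lemma 3, and take $z\in K$ satisfying (6) for $Q$ with $s=1$. Then $\sum\pi_if_{P_i}(z)\le2$. So Lemma 2 gives a probability measure $w'$ on $K$ such that $\int f_P\,dw'\le2$ for every $P$.

Fix $P$. For $w'$-almost all $z$ we have $f_P(z)<\infty$. The positive part of the logarithm of the integrand is then $\mu^z$-integrable, so $P^z$ keeps up with $P$ under $\mu^z$. Therefore
$$r(\theta^z,P)\ge r(\theta^z,P^z)>v.$$
The image of $w'$ under $z\mapsto\theta^z$ is the prior required in ii). It follows that the right side of i) is at least $v^*$. The opposite inequality is obvious.

In Kelly's game, (1) shows that $\log\sup_nP(x_1^n)/P_w(x_1^n)$ is $P_w$-integrable. It is therefore $\mu_\theta$-integrable for $w$-almost all $\theta$. For these $\theta$ the method $P_w$ keeps up with $P$. This proves iii). ∎

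**Proof of Theorem 1.**

Clearly i) implies iii). Assume iii) and let $w$ be a prior. By (1), for any method $P$ the ratio $P(x_1^n)/P_w(x_1^n)$ is bounded $\mu_\theta$-a.s. for $w$-almost all $\theta$. By (3), $P_w$ reaches the goal for almost every $\theta$ for which $P$ does. A prior on an analytic set is concentrated on countably many compact subsets, so ii) follows.

Now assume that ii) holds and i) fails. For a positive method $P$, let $M(\theta,P)$ be the set of $x$ for which $(\theta,x,(W_P(x_1^n))_n)\notin G$. Consider the triples $(\theta,P,\nu)$ such that
$$\mu_\theta(M(\theta,P))>0,\qquad\nu=\mu_\theta(\,\cdot\mid M(\theta,P)).$$
These conditions are Borel relative to $\Theta$, so the triples form an analytic set. Since i) fails, every positive method occurs in some triple. Write this set as the image of a continuous map $z\mapsto(\theta^z,P^z,\nu^z)$ on $\mathcal N$.

We use ii) only through the following consequence.

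(∗) *For every probability measure $w'$ on $\mathcal N$ there is a method $Q$ such that, for $w'$-almost all $z$, $\sup_nQ(x_1^n)/P^z(x_1^n)=\infty$ holds $\nu^z$-a.s.*

Indeed, let $Q=P_w$, where $w$ is the image of $w'$ under $z\mapsto\theta^z$. For almost all $z$, the capital of $Q$ meets the goal $\nu^z$-a.s., because $\nu^z\ll\mu_{\theta^z}$. The capital of $P^z$ misses the goal $\nu^z$-a.s. By (3), the ratio is unbounded.

For a finite measure $Q$ put
$$U(Q,z)=\{x:\ Q(x_1^n)>P^z(x_1^n)\text{ for some }n\ge0\}.$$
The set of pairs $(z,x)$ with $x\in U(Q,z)$ is open, so $\nu^z(U(Q,z))$ is lsc in $z$. Call $B\subset\mathcal N$ *$t$-covered* if there is a measure $Q$ of mass at most $t$ with
$$\nu^z(U(Q,z))\ge1-t\quad\text{for all }z\in B.$$
Let $\gamma(B)$ be the infimum of such $t$. Every set is 1-covered.

A measure $Q$ of mass less than 1 lies below a positive method. This method equals $P^z$ for some $z$, and then $U(Q,z)$ is empty. Hence $\gamma(\mathcal N)=1$. Steps 1 and 3 below show that this contradicts Lemma 1.

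*Step 1. For every $t\in(0,1)$, every nonempty compact $K\subset\mathcal N$ has a $t$-covered open neighbourhood.*

Put $L=16/t^2$ and $s=t/L$. By (∗), for every probability measure $w'$ on $K$ there is a method $Q$ with $\int\nu^z(U(sQ,z))\,dw'=1$. By Lemma 2 there are finitely many methods $Q_i$ and weights $\pi_i$ such that
$$\sum_i\pi_i\,\nu^z(U(sQ_i,z))>1-t/2$$
on $K$. The same inequality holds on an open neighbourhood of $K$.

Let $Q$ be the method given by Lemma 3 for these $Q_i$ and $\pi_i$. If $x\notin U(tQ,z)$ and $x\in U(sQ_i,z)$, then $Q_i/Q$ exceeds $L$ on some prefix of $x$. The total weight of such $i$ is at most $2/\sqrt L=t/2$. Thus $\nu^z(U(tQ,z))\ge1-t$ on the neighbourhood.

*Step 2. Let $R$ be a finite measure which is positive on all cylinders, and let $\varepsilon,\eta>0$. There is an open set $O\subset A^\infty$ such that $R(O)<\eta$ and*
$$\nu^z(O\cup U(R,z))\ge1-2\varepsilon\quad\text{for all }z\in\mathcal N. \tag{7}$$

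This step follows the usual proof that the modulus of a family of measures is a capacity; compare [1]. For a Borel function $f:A^\infty\to[0,1]$ put
$$I(f,z)=\int\max(f,1_{U(R,z)})\,d\nu^z.$$
This is affine in $f$, and it is lsc in $z$ when $f$ is lsc. Call $f$ *admissible* for $B$ if $I(f,z)\ge1-\varepsilon$ on $B$. Let $\kappa(B)$ be the infimum of $\int f\,dR$ over the admissible $f$.

Let $B_m$ increase to $B$, and let $f_m$ be admissible for $B_m$ with $\int f_m\,dR\le\kappa(B_m)+1/m$. By weak compactness in $L^2(R)$ and Mazur's lemma, there are finite convex combinations $h_m$ of $f_m,f_{m+1},\ldots$ which converge $R$-almost everywhere. Each $h_m$ is admissible for $B_m$. By Fatou's lemma, $\limsup h_m$ is admissible for $B$. Its $R$-integral is at most $\sup\kappa(B_m)$. Hence $\kappa(B)=\sup\kappa(B_m)$.

Now let $K$ be compact, let $s>0$, and let $w'$ be a probability measure on $K$. Take $Q$ from (∗). Outside $U(R,z)$ we have $R\le P^z$ along $x$. So for almost all $z$, $\nu^z$-almost every $x$ belongs either to $U(R,z)$ or to the set
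$$\{x:\ \sup_nQ(x_1^n)/R(x_1^n)=\infty\}.$$
By (1), this set is $R$-null. It lies in an open set of $R$-measure less than $s$, whose indicator $f$ satisfies $\int I(f,z)\,dw'=1$.

Apply Lemma 2 to the functions $I(f,\cdot)$ with $f$ lsc and $\int f\,dR<s$. One of them exceeds $1-\varepsilon$ on $K$, and hence on an open neighbourhood of $K$. This neighbourhood has $\kappa<s$. Since $K$ and $s$ were arbitrary, Lemma 1 gives $\kappa(\mathcal N)=0$.

Take $f$ admissible for $\mathcal N$ with $\int f\,dR<\varepsilon\eta$. The set $\{f>\varepsilon\}$ lies in an open set $O$ with $R(O)<\eta$, and (7) follows.

*Step 3. If $B_m$ increases to $B$, then $\gamma(B)=\sup\gamma(B_m)$.*

Suppose that each $B_m$ is $t$-covered, by a measure $Q_m$, and let $\varepsilon>0$. Passing to a subsequence, assume that the $Q_m$ converge on all cylinders. Let $R$ be their limit plus $\varepsilon\lambda$; its mass is at most $t+\varepsilon$. Passing to a further subsequence, assume that $Q_m\le R$ on all words of length at most $m$.

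Take $O$ from Step 2 with $\eta=\varepsilon/C_\varepsilon$. Let $O_m$ be the union of the cylinders of length $m$ contained in $O$. These sets increase to $O$. The restriction $Q'_m$ of $Q_m$ to $O_m$ has mass at most $R(O)<\eta$.

Suppose that $x\in O_m$ and $Q_m(x_1^n)>P^z(x_1^n)$. If $n\le m$, then $x\in U(R,z)$. If $n>m$, then $x\in U(Q'_m,z)$. Therefore
$$U(R,z)\cup U(Q'_m,z)\ \supset\ U(Q_m,z)\cap\big(O_m\cup U(R,z)\big).$$
By (7), for every $z\in B$ and all sufficiently large $m$,
$$\nu^z\big(U(R,z)\cup U(Q'_m,z)\big)\ge1-t-3\varepsilon. \tag{8}$$

Apply Lemma 5 to the measures $Q'_m$. It gives sets $J_j$ and a measure $T$ of mass at most $\varepsilon$. A sequence outside $U(R+T,z)$ belongs to the set in (8) for at most $\varepsilon|J_j|$ indices $m\in J_j$. For a given $z\in B$, choose $j$ so large that (8) holds throughout $J_j$. Averaging over $J_j$ gives
$$\nu^z(U(R+T,z))\ge1-t-4\varepsilon.$$
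The measure $R+T$ does not depend on $z$, and its mass is at most $t+2\varepsilon$. So $B$ is $(t+4\varepsilon)$-covered. This proves Step 3 and the theorem. ∎

**Proof of Theorem 2.**

For a method $P$ put
$$S_P=\{x:\ \liminf_n-\tfrac1n\log P(x_1^n)\le\alpha\}.$$
We use two standard facts on local dimensions; see [6, Chapters 2 and 10]. First, the Hausdorff dimension of $S_P$ is at most $\alpha$. Second, if $P$ is carried by a set of Hausdorff dimension at most $\alpha$, then $P(S_P)=1$. With $\limsup$ in the definition of $S_P$, both facts hold for the packing dimension.

The condition $x\in S_P$ is a goal. By the second fact $P_w(S_{P_w})=1$ for every prior, which is condition ii) of Theorem 1. Hence there is a method $P$ with $\mu(S_P)=1$ for all $\mu\in\mathcal C$. The first fact completes the proof. ∎

**Proof of Theorem 4.**

The proofs of i) and ii) are the same for upper and lower limits.

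i) If $Q$ keeps up with $P$ under $\mu$, then
$$D_n(\mu\|Q)\le D_n(\mu\|P)+g(n)+\int C\,d\mu.$$
So the risk in (4) is stable, with $g=1+\sqrt b$. Apply Theorem 3.

ii) Denote the left side by $v$. For any source $\mu$ and rule $P$, the law of large numbers for bounded martingale differences gives
$$\ell_n(P,x)\ge\ell_n^*(\mu,x)+o(1)\qquad\mu\text{-a.s.},$$
with equality if $P$ is a Bayes rule for $\mu$. So the right side is at most $v$.

For $0<\eta\le1/2$, consider the market with returns $1-\eta\ell(d,a)$ and the model of point masses on $S$. Since $y\le-\ln(1-y)\le y+y^2$ for $0\le y\le1/2$,
$$\ell_n(P,x)\le-\frac{\ln W_P(x_1^n)}{\eta n}\le\ell_n(P,x)+\eta.$$
The upper limit of the middle term is a stable risk whose minimax value is at least $v$. Theorem 3 ii) gives a measure $\mu$ with compact support in $S$ such that every rule has $\limsup\ell_n(P,x)>v-2\eta$ $\mu$-a.s. Apply this to a Bayes rule for $\mu$, and let $\eta\to0$.

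iii) Put $r(x,P)=1$ if $(-\log P(x_1^n))_n\in F$, and $r(x,P)=0$ otherwise. This risk is stable, with $g(n)=1+\log(n+1)$. If an oracle $Y$ computes $P$, the coding theorem gives
$$KC^Y(x_1^n)\le-\log P(x_1^n)+O(\log(n+1)).$$
So the condition on oracles implies that $\sup_{x\in S}r(x,P)=1$ for every $P$. Theorem 3 ii) then gives a measure $\mu$ with compact support in $S$ such that $r(x,\mu)=1$ $\mu$-a.s.

Conversely, let such a $\mu$ be given and let $Y$ be any oracle. By Kraft's inequality,
$$\mu\{x:\ KC^Y(x_1^n)<-\log\mu(x_1^n)-2\log n\}\le n^{-2}.$$
By the Borel–Cantelli lemma, $(KC^Y(x_1^n))_n\in F$ for $\mu$-almost all $x$. ∎

**Proof of Theorem 5.**

i) Like Blackwell's example [2], this one uses the gap between convergence in probability and almost sure convergence. Let $A=\{+,-,0\}$. The first asset is cash, with return 1. The second returns $2,0,1$ on the letters $+,-,0$ respectively. Let $E_m$ be the event that the first nonzero letter after position $m$ exists and is $+$. The class consists of the sources with $\mu(E_m)\to1$. It is Borel.

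For any prior, $P_w(E_m)\to1$. Choose $m_1<m_2<\ldots$ with $\sum_j(1-P_w(E_{m_j}))<\infty$. From each moment $m_j$ until the next nonzero letter has appeared, keep half of the capital in the second asset. At other times hold cash. Almost surely the capital is halved finitely often and multiplied by $3/2$ infinitely often.

Now fix any method, with capital $W$. For all $u$ and $t$,
$$W(u0^t)=W(u),\qquad W(u0^t+)+W(u0^t-)=2W(u).$$
Call $u$ *$\varepsilon$-safe* if $W(u0^t+)\le W(u)+\varepsilon$ for all $t$. If $u$ is not $\varepsilon$-safe, appending a suitable block $0^t-$ lowers the capital by more than $\varepsilon$. So every word can be made $\varepsilon$-safe by appending finitely many such blocks, and the capital does not increase meanwhile.

We define words $u_\sigma$, $\sigma\in\{0,1\}^*$, one at a time in order of increasing $|\sigma|$. The first is obtained by making the empty word 1-safe. To obtain $u_{\sigma i}$, take a word $u_\sigma0^t+$ longer than all the words defined so far, and make it $2^{-|\sigma|-1}$-safe. The words $u_{\sigma0}$ and $u_{\sigma1}$ are incompatible extensions of $u_\sigma$. So there is a source with $\mu(u_\sigma)=2^{-|\sigma|}$ for all $\sigma$. On its support the capital never exceeds $1+\sum_{k\ge0}2^{-k}=3$.

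The blocks appended to make $u_\sigma$ safe occupy an interval of positions, and these intervals are disjoint for different $\sigma$. On the support of $\mu$, the event $E_m$ fails only if $m+1$ lies in the interval of some $\sigma$ and $x$ begins with $u_\sigma$. Hence $\mu(E_m)\to1$, and $\mu$ belongs to the class.

ii) We use a construction of the kind studied by Zindulka [18]. By a theorem of Grzegorek [8], there are sets $E,E'\subset\{0,1\}^\infty$ of the same cardinality such that $E$ is not $\lambda$-null and every Borel probability measure on $E'$ is purely atomic. Let $f:E\to E'$ be a bijection. For $y\in E$, write $f(y)$ at the positions which are perfect squares and $y$ at the other positions. Let $S$ be the set of sequences so obtained.

Reading the square positions maps $S$ continuously and injectively into $E'$. So every prior on $S$ is purely atomic. Its Bayes method has bounded redundancy on each atom, and the right side of (4) is 0.

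For any method $P$ and $\varepsilon>0$, at most $2^{(1-\varepsilon)n}$ words of length $n$ have probability at least $2^{-(1-\varepsilon)n}$. Each of them fixes at least $n-\sqrt n$ letters of $y$. By the Borel–Cantelli lemma, the $y$ which are compatible with infinitely many such words form a $\lambda$-null set. Since $E$ is not null, some $x\in S$ has $\liminf-\frac1n\log P(x_1^n)\ge1$. The method $\lambda$ gives exactly 1, so the left side of (4) is 1.

iii) We keep a queue of words of equal length, starting with the single word $0$. Suppose that at stage $j$ their length is $n$. Remove the first word and call it *active*. Append $jn$ zeros to each of the other words. Then put all extensions of the active word by $jn$ letters at the end of the queue. Let $S$ be the compact set of sequences which have a prefix in the queue at every stage.

Every sequence of $S$ has infinitely many active prefixes. Given $P$, choose the least probable extension each time the current prefix is active. This produces $x\in S$ with $\limsup-\frac1n\log P(x_1^n)\ge1$, so $P$ is not optimal for the point mass at $x$.

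Under any prior, the conditional entropy of a letter added at stage $j$, given the earlier letters, is at most the probability of the active word. For a non-atomic prior this probability tends to 0, so the entropy of $x_1^n$ is $o(n)$. For a purely atomic prior the entropy is also $o(n)$, because finitely many atoms carry all but an arbitrarily small mass. A general prior is a mixture of one prior of each kind, and mixing adds at most one bit. ∎
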